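# SHARP THRESHOLDS FOR SOURCE BIAS AFTER INITIALIZATION TRANSFER BY GRADIENT FLOW IN GAUSSIAN PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Initialization transfer minimizes a target criterion from a source estimate. In fixed dimension, a successful fit has the first-order distribution of the target-only local solution and avoids the bias of pooling. We determine how many target observations this conclusion needs in growing dimension $p$. We study gradient flow on the quartic loss for real Gaussian phase retrieval with a unit signal, sub-Gaussian noise and $n\asymp p\log p$ observations. The start is an independent unit vector at a fixed acute angle $\varphi$ from the signal. The critical size is $n_*=(\sin^2\varphi)\,p\log p/J(\varphi)$, where a scalar differential equation defines $J(\varphi)\in[4,8]$. If $n/n_*\to\rho>1$, the flow converges to the target-only solution. If $\rho<1$, it stalls at distance $p^{-\rho/2+o(1)}$ from that solution and keeps a bias $p^{-\rho+o(1)}$ toward the source. After a logarithmic initial period, these rates hold forever when $\rho>1/2$ and up to time $p^{\rho-o(1)}$ otherwise. The lower bound on the bias excludes times of total length $o(\log p)$. Inference therefore has its own threshold, $n_*/2$. With positive noise variance and a randomized stopping time of order $\log^2p$, the Wald interval for a source-only contrast has nominal limiting coverage when $\rho>1/2$ and zero limiting coverage when $\rho<1/2$.

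## 1 INTRODUCTION

A source study can enter a target analysis through the estimating equation or through the starting value. The second route appears safer for inference, because the equation being solved contains no source data. Anonymous (2026) makes this comparison precise for phase retrieval in fixed dimension. There, pooling can lose target coverage with a vanishing source fraction, whereas initialization transfer keeps nominal coverage from every nonorthogonal source direction. For growing dimension, that paper proves convergence from a close source with order $p^2$ target observations, up to logarithms. It leaves open how far the sample size can fall before the source affects the answer.

For noiseless data, $Cp\log p$ observations suffice for local convergence of gradient descent (Candès, Li and Soltanolkotabi, 2015; Ma et al., 2020) and for a benign global landscape (Cai et al., 2023). Random starts have guarantees with further logarithmic factors (Chen et al., 2019). These conditions are sufficient, and their constants are unspecified. The closest negative result is due to Liu, Wang and Wu (2024). By moving along one large measurement, they show that one-point convexity fails near the signal when $n=o(p\log p)$, but they do not determine whether a trajectory is affected. Kovačević et al. (2026) prove a $p\log p$ lower bound for a different criterion, the correlation loss. Mean-field studies describe gradient methods at fixed $n/p$ (Mignacco, Urbani and Zdeborová, 2021; Celentano, Cheng and Montanari, 2021; Chen and Shen, 2025), and the first of them observes trapping near the signal numerically. To our knowledge, none of these works gives a sharp threshold in terms of the starting angle or identifies its effect on coverage.

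In this article, we follow the individual measurements along the target gradient flow. A start that gives a large measurement the wrong sign can leave it with that sign. Such measurements are rare, but they all displace the fit toward the source. The geometry of a single such measurement is that of Liu, Wang and Wu (2024). Our scalar equation is an analogue of the single-measurement process in Mignacco, Urbani and Zdeborová (2021). Our proofs build on the leave-one-out method of El Karoui et al. (2013) and Ma et al. (2020).

We obtain three results, all for gradient flow from an independent unit start at a fixed acute angle with $n\asymp p\log p$. First, we find the critical size $n_*$, including its constant, for convergence to the target-only solution. Second, below $n_*$ we find the exponents of the remaining distance and of the bias toward the source, on the time ranges stated in the abstract. Third, we show that coverage at a randomized stopping time changes from nominal to zero at $n_*/2$. Between the two thresholds, the flow converges to a different stationary point, yet each prespecified linear contrast agrees with the target-only solution to first order.

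Sections 2 and 3 define the model and the critical size, and Sections 4 and 5 state the results. All proofs are in the Supplementary Materials.

## 2 Target Refinement in Growing Dimension

We observe $Y_i=(X_i^\top\theta)^2+\varepsilon_i$ for $i=1,\dots,n$, where $\theta\in\mathbb R^p$ is the target signal. From a start $u_0$, target refinement follows

$$
\dot u_t=-\nabla F_n(u_t),\qquad F_n(u)=\frac1{4n}\sum_{i=1}^n\{(X_i^\top u)^2-Y_i\}^2. \tag{1}
$$

We use $\|\cdot\|$ for Euclidean and operator norms. All limits are taken as $p\to\infty$.

**Condition 1** (Model and start). *The signal has norm one, and the $X_i$ are independent $\mathsf N(0,I_p)$ vectors. The $\varepsilon_i$ are independent of each other and of the design, with a fixed centered sub-Gaussian distribution of variance $\nu^2\ge0$. The start is deterministic, and*

$$
u_0=(\cos\varphi_n)\theta+(\sin\varphi_n)v,\qquad \|v\|=1,\quad v\perp\theta,\quad \varphi_n\to\varphi\in(0,\pi/2).
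$$

By conditioning, Condition 1 covers any normalized, sign-aligned estimate from an independent source sample whose angle converges in probability to $\varphi$. We call $v$ the source direction.

For $n\ge p$, the criterion is almost surely a coercive polynomial. Every trajectory of (1) is then bounded and converges to a stationary point, by Łojasiewicz's theorem (see Absil, Mahony and Andrews, 2005). We define the *target-only solution* $\widehat\theta$ as the limit of the flow started at $\theta$. It corresponds to the oracle-start benchmark of Anonymous (2026), and it equals $\theta$ when $\nu=0$.

## 3 The Critical Sample Size

The population gradient is $\nabla F(u)=(3\|u\|^2-1)u-2(u^\top\theta)\theta$. Its flow from angle $\varphi$ is $\bar u_t=s_t\theta+q_tv$, where

$$
\dot s_t=(2-b_t)s_t,\qquad \dot q_t=-b_tq_t,\qquad b_t=3(s_t^2+q_t^2)-1,\qquad (s_0,q_0)=(\cos\varphi,\sin\varphi). \tag{2}
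$$

Put $\alpha=n/p$. A measurement has a leading-order effect on its own fitted value when its projections have order $\sqrt\alpha$. We therefore rescale them as $A=X_i^\top\theta/\sqrt\alpha$ and $\zeta=X_i^\top u_t/\sqrt\alpha$. Replacing the gradient of the other observations by $\nabla F$ suggests the equation

$$
\dot\zeta=\Psi_t(A,\zeta),\qquad \Psi_t(A,z)=-z(z^2-A^2)-b_tz+2s_tA. \tag{3}
$$

Supplementary Section D justifies this replacement. Let $\mathcal T_\varphi$ be the set of pairs $(A,z)$ for which the solution of (3) started at $z$ does not converge to $A$. We define

$$
Q_\varphi(A,z)=\frac{A^2-2Az\cos\varphi+z^2}{2},\qquad J(\varphi)=\inf_{\mathcal T_\varphi}Q_\varphi,\qquad n_*=\frac{\sin^2\varphi}{J(\varphi)}\,p\log p. \tag{4}
$$

Proposition 1 bounds the constant and evaluates it at both ends of the range of angles.

**Proposition 1.** *For $0<\varphi<\pi/2$,*

$$
\max\{4,\ 4\cos\varphi\,(3\cos^2\varphi-1)\}\le J(\varphi)\le5+3\cos\varphi .
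$$

*Moreover, $J(\varphi)\to8$ as $\varphi\to0$ and $J(\varphi)\to4$ as $\varphi\to\pi/2$.*

Thus $n_*/(p\log p)$ behaves as $\varphi^2/8$ for a close source and approaches $1/4$ for a nearly orthogonal one.

## 4 Local Equivalence and Its Failure

For $0<\eta<\rho$, we define the time range

$$
\mathcal I_\eta=\begin{cases}[12\log p,\ \infty), & \rho>1/2,\\ [12\log p,\ p^{\rho-\eta}], & \rho\le1/2.\end{cases}
$$

Theorem 1 identifies $n_*$ as the threshold for reaching the target-only solution.

**Theorem 1.** *Assume Condition 1 and $n/n_*\to\rho\in(0,\infty)$. Then $\|\widehat\theta-\theta\|=O_{\mathbb P}(\sqrt{p/n})$, and the following statements hold with probability tending to one.*

*(a) If $\rho>1$, then $\|u_t-\widehat\theta\|\le Ce^{-t/2}$ for every $t\ge0$, where $C$ does not depend on $p$.*

*(b) If $\rho<1$ and $\eta\in(0,\rho)$ is fixed, then*

$$
p^{-\rho/2-\eta}\le\|u_t-\widehat\theta\|\le p^{-\rho/2+\eta}\qquad\text{for every }t\in\mathcal I_\eta .
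$$

For gradient flow, part (a) replaces the quadratic sample order in Corollary 2 of Anonymous (2026) by $p\log p$ and allows every acute angle. Part (b) shows that its constant cannot be lowered. In particular, for $1/2<\rho<1$, the flow converges to a stationary point other than $\pm\widehat\theta$. This happens even without noise, and even when $\varphi$ is small enough for the start to lie where the population criterion is strongly convex.

## 5 Source Bias and Target Coverage

The distance in Theorem 1(b) is much smaller than the statistical error $\sqrt{p/n}$. A single contrast, however, has standard error of order $n^{-1/2}$, so the direction of the displacement matters. Theorem 2 gives its size along a prespecified direction.

**Theorem 2.** *Assume Condition 1 and $n/n_*\to\rho\in(0,1]$. Fix $\eta\in(0,\rho)$ and a deterministic sequence of unit vectors $y$. The following statements hold with probability tending to one.*

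*(a) For every $t\in\mathcal I_\eta$, we have $|y^\top(u_t-\widehat\theta)|\le p^{-\rho+\eta}$.*

*(b) If $\rho<1$ and $\|y-v\|\to0$, then $y^\top(u_t-\widehat\theta)\ge p^{-\rho-\eta}$ for all $t\in\mathcal I_\eta$ outside a set of Lebesgue measure at most $\eta\log p$.*

The bias in part (b) is positive, so it points toward the source. It crosses the standard error at $\rho=1/2$.

To state the consequence for coverage, let $t_n$ be uniform on $[\log^2p,2\log^2p]$ and independent of the data. This is the order of the iteration cap in Anonymous (2026). For a unit vector $y\perp\theta$, the fixed-dimensional variance in that paper is $\nu^2/4$. With $z_{1-\beta/2}$ the standard normal quantile, the corresponding Wald interval for $y^\top\theta$ is

$$
\mathcal C(u)=\Big[y^\top u-\frac{\nu z_{1-\beta/2}}{2\sqrt n},\ \ y^\top u+\frac{\nu z_{1-\beta/2}}{2\sqrt n}\Big].
$$

**Corollary 1.** *Assume Condition 1, $\nu>0$ and $n/n_*\to\rho\in(0,\infty)$. Let $y\perp\theta$ be deterministic unit vectors. Then $\mathbb P\{y^\top\theta\in\mathcal C(\widehat\theta)\}\to1-\beta$, while*

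$$
\mathbb P\{y^\top\theta\in\mathcal C(u_{t_n})\}\longrightarrow
\begin{cases}1-\beta, & \rho>1/2,\\ 0, & \rho<1/2\ \text{ and }\ \|y-v\|\to0.\end{cases}
$$

For an example, let $e_1,e_2$ be coordinate vectors. Take target signal $e_1$, source signal $(\cos\varphi)e_1+(\sin\varphi)e_2$, and a consistent normalized source estimate. The second target coefficient is zero. When $\rho<1/2$, initialization transfer declares it significantly positive with probability tending to one, although $n/p\to\infty$ and no source observation enters the criterion. The same interval centered at $\widehat\theta$ is valid, so the loss of coverage is caused by the start.

## 6 Discussion and Limitations

An unchanged estimating equation does not by itself protect target inference in growing dimension. In the model studied here, the source disappears from the limit above $n_*$, and it disappears from prespecified contrasts at first order above $n_*/2$. Below that size, initialization transfer shows the kind of coverage failure that Anonymous (2026) proves for pooling.

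Our lower bounds concern gradient flow on the quartic loss. We do not analyze the fixed step $1/8$, other losses, or restarts after a failed check. For $\rho\le1/2$, we control a polynomial time range but not the limit of the flow, and the zero-coverage statement uses a randomized stopping time. We do not settle exact convergence at $\rho=1$, coverage at $\rho=1/2$, or the regime $n=o(p\log p)$. The proofs need $n/p\to\infty$, while $n_*/p\le(\log p)/4$, so the thresholds should not be read as numerical predictions at moderate dimension.

# SUPPLEMENTARY MATERIALS

Section A studies the scalar equation. Sections B and C control the design and a family of auxiliary flows. Section D shows that almost every measurement follows the scalar equation and proves Theorem 1. Section E proves the results on bias and coverage.

We write $c_\varphi=\cos\varphi$, $Q=Q_\varphi$, $J=J(\varphi)$ and $\bar\rho=\min(\rho,1)$. Fix $\gamma>0$ with $40\gamma<\min(\eta,\bar\rho)$. We also require $5\gamma<2\bar\rho-1$ if $\rho>1/2$, and $\rho(1-\gamma)>1$ if $\rho>1$. Put

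$$
N=\lceil p^{1-\bar\rho+2\gamma}\rceil,\qquad a_i=X_i^\top\theta,\qquad g_i=X_i^\top v,\qquad \langle h\rangle_t=\int_0^te^{-(t-\sigma)/2}h(\sigma)\,d\sigma .
$$

We have $\alpha\asymp\log n\asymp\log p$, so $\alpha^CN/p\to0$ for every fixed $C$. The constants $c,C>0$ may change from line to line and do not depend on $p$. From Section B on, statements about the data hold on an event of probability tending to one, and all $o(\cdot)$ terms are uniform in the index sets, times and points involved.

## A THE SCALAR EQUATION

For $x=s^2+q^2$, equation (2) gives $\dot x=-2bx+4s^2$. This is at most $6x(1-x)$ and is positive at $x=1/3$. Hence $1/3\le x\le1$, and $s$ is nondecreasing. Also $q_t/s_t=e^{-2t}\tan\varphi$ and $\frac d{dt}(1-s^2)\le-6c_\varphi^2(1-s^2)+6q^2$. Therefore, locally uniformly in $\varphi\in[0,\pi/2)$,

$$
c_\varphi\le s_t\le1,\qquad 0\le b_t\le2,\qquad \|\bar u_t-\theta\|\le Ce^{-ct}. \tag{5}
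$$

The drift converges locally uniformly to $\Psi_\infty(A,z)=(A-z)(z^2+Az+2)$. By the symmetry $(A,z)\mapsto(-A,-z)$, we may take $A\ge0$. For $A\ge\sqrt8$, let $z_\pm(A)=(-A\pm\sqrt{A^2-8})/2$. We use two facts.

- **(T1)** If $(A,\zeta_0)\in\mathcal T_\varphi$, then $A\ge\sqrt8$, $\zeta_t<0$ for all $t$, and $\limsup\zeta_t\le z_+(A)$.
- **(T2)** If $A\ge\sqrt8$ and $\zeta_t\le z_+(A)$ at some time, then $(A,\zeta_0)\in\mathcal T_\varphi$.

For (T1), note that $\Psi_\infty$ has the sign of $A-z$ everywhere if $A<\sqrt8$, and on $(z_+,\infty)$ otherwise. Thus $\zeta_t\to A$ if $A<\sqrt8$ or if $\limsup\zeta_t>z_+$. A solution that reaches $[0,\infty)$ stays there, because $\Psi_t(A,0)>0$ for $A>0$. For (T2), (5) gives $\Psi_t\le\Psi_\infty$ on $z\le0$, so a solution cannot pass above $z_+$.

**Proof of Proposition 1.** By (T1), a trapped pair has $A\ge\sqrt8$ and $z<0$, so $Q\ge4$. By (T2), the pair $(3,-1)$ is trapped, so $J\le5+3c_\varphi$.

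Suppose $\lambda=(3c_\varphi^2-1)/2>0$. Then $b_t\ge2\lambda$ and $s_t\ge c_\varphi\ge\lambda$, so $\Psi_t(A,z)\ge(A-z)(z^2+Az+2\lambda)$ for $z\le0$. A trapped solution never reaches zero. The quadratic factor must therefore have a root $-x\in[\zeta_0,0)$, which gives $A=x+2\lambda/x$. Hence

$$
Q(A,\zeta_0)\ge\tfrac12c_\varphi(A+x)^2=2c_\varphi(x+\lambda/x)^2\ge8c_\varphi\lambda .
$$

This proves the bounds and the limit at zero.

At $\varphi=\pi/2$ and $A=\sqrt8$, equation (3) is $\dot\zeta=\zeta(8-b_t-\zeta^2)$ with $b_t\le2$. From any $\zeta_0=-x<0$, the solution passes below $-2<z_+(\sqrt8)$. Continuous dependence and (T2) show that $(\sqrt8,-x)$ is trapped for $\varphi$ near $\pi/2$. Thus $\limsup J\le4+x^2/2$ for every $x>0$. ∎

We call a pair *safe* if

$$
Q(A,z)\le(1-\gamma)J,\qquad\text{or}\qquad |A|\le2,\qquad\text{or}\qquad Az\ge c_\varphi A^2/2 .
$$

The safe pairs form a closed set, which is disjoint from $\mathcal T_\varphi$ by (T1). From now on, $s_t,q_t,b_t,\bar u_t$ and $\Psi_t$ refer to the angle $\varphi_n$. Lemma 1 shows that the behavior of (3) survives a small residual.

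**Lemma 1.** *Fix $R>0$ and $\mu\in(0,1/2)$. There are constants $M\ge1$ and $T,\kappa>0$, and a nonempty open set $\mathcal O\subset\{A>2,\ Q<(1+\gamma)J\}$, with the following property for large $p$. Suppose $(A,\zeta_0)\in[-R,R]^2$, $\dot\zeta=\Psi_t(A,\zeta)+r$, and $\langle r^2\rangle_t\le\kappa^2$ on $[0,\tau]$. Then $|\zeta_t-A|\le M$ on $[0,\tau]$. For $T\le t\le\tau$:*

*(a) $|\zeta_t-A|\le\mu$ if $(A,\zeta_0)$ is safe;*

*(b) $\zeta_t/A\ge-3/2$ if $|A|\ge2$;*

*(c) $\zeta_t<0$ if $(A,\zeta_0)\in\mathcal O$.*

*Proof.* The residual satisfies $\int_\sigma^t|r|\le C\kappa(1+t-\sigma)$. Crossing a strip of width $\delta$ against a drift of size at least $\delta$ requires $\int_\sigma^t|r|\ge\delta(1+t-\sigma)$. Such a strip is therefore a barrier when $\kappa$ is small. Barriers at large positive and negative values give $M$. By Grönwall's inequality, solutions on bounded time intervals then depend continuously on $A$, $\zeta_0$, the angle and $r\in L^1$.

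For (a), put $D=z-A$. Then $\Psi_\infty=-D(2+2A^2+3AD+D^2)$, and the bracket exceeds one for $|D|\le1/2$. The strips $\mu/2\le|D|\le\mu$ are thus barriers at all large times. For each safe pair, the unperturbed solution at angle $\varphi$ satisfies $|D|<\mu/4$ at some such time. Continuous dependence and a finite cover of the safe pairs in $[-R,R]^2$ prove (a).

For (b), take $A\ge2$. On $z\le-A$ the drift is at least $2s_tA\ge2c_\varphi$. The solution therefore reaches $[-A,\infty)$ in bounded time, and it cannot then cross $[-3A/2,-A]$.

For (c), choose a trapped pair with $A>0$ and $Q<(1+\gamma)J$. We may assume $\zeta_0\ge-A/2$, because raising $\zeta_0$ to $-A/2$ lowers $Q$ and preserves trapping by (T2). For the unperturbed equation at angle $\varphi$, the ratio $\chi=\zeta/A$ solves

$$
\dot\chi=A^2\chi(1-\chi^2)-b_t\chi+2s_t
$$

and stays in $(-1,0)$. On this interval the right side decreases with $A$. For $\lambda>1$, the ratio $\chi^\lambda$ associated with $(\lambda A,\lambda\zeta_0)$ thus satisfies

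$$
\limsup\chi^\lambda\le\limsup\chi\le z_+(A)/A<z_+(\lambda A)/(\lambda A).
$$

Choose $\lambda$ with $\lambda^2Q(A,\zeta_0)<(1+\gamma)J$. The scaled solution eventually lies below a closed strip inside $(z_-(\lambda A),z_+(\lambda A))$. On that strip $\Psi_t\le\Psi_\infty<0$, so it is a barrier. Continuous dependence gives (c) on a neighborhood $\mathcal O$ of the scaled pair. ∎

## B BOUNDS FOR THE GAUSSIAN DESIGN

Let $X$ be the design matrix and $X_S$ its rows in $S$. For $V\subset\mathbb R^p$, let $\operatorname{rad}(V)=\sup_{x\in V}\|x\|$, and let $w(V)$ be the Gaussian width. For a standard Gaussian $k\times p$ matrix $Z$, each of the bounds

$$
\|ZZ^\top-pI\|\le C\{\sqrt p(\sqrt k+h)+(\sqrt k+h)^2\},\qquad \sup_{x\in V}\|Zx\|\le C\{w(V)+\operatorname{rad}(V)(\sqrt k+h)\}
$$

holds with probability at least $1-2e^{-h^2}$. The first is Theorem 4.6.1 of Vershynin (2018). The second combines Chevet's inequality with Gaussian concentration, Theorems 8.7.1 and 5.2.2 there.

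Put $\Lambda(k)=k\log(en/k)$. A union bound with $h^2=2\Lambda(|S|)$ gives

$$
\|X_SX_S^\top-pI\|\le C\{\sqrt{p\Lambda(|S|)}+\Lambda(|S|)\}\qquad\text{for all }S. \tag{6}
$$

In particular, $\|X\|\le C\sqrt n$, and $X_SX_S^\top=p\{I+o(1)\}$ for $|S|\le N$. For disjoint sets with $|S|\le N\le k$ and $|S'|\le k$,

$$
\|X_{S'}X_S^\top\|^2\le Cp\Lambda(k). \tag{7}
$$

To see this, apply (6) to $S\cup S'$ if $\Lambda(k)\le p$, and multiply the two norms otherwise.

Suppose each set $V_S$ is determined by the observations outside $S$. Conditioning on those observations and taking a union bound with $h^2=2|S|\log n$ gives

$$
\sup_{x\in V_S}\|X_Sx\|\le C\{w(V_S)+\operatorname{rad}(V_S)\sqrt{|S|\log n}\}\qquad\text{for all }S. \tag{8}
$$

We use (8) for finitely many families $(V_S)$. We also use $\max_i(a_i^2+g_i^2)\le3\log n$, $\max_i|\varepsilon_i|\le C\sqrt\alpha$, and boundedness of fixed empirical moments of $(a_i,g_i,\varepsilon_i)$.

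For weights $\omega$, we write

$$
K_S(\omega)=\frac1n\sum_{j\notin S}\omega_jX_jX_j^\top,\qquad |\omega|_\infty=\max_j|\omega_j|,\qquad |\omega|_n^2=\frac1n\sum_j\omega_j^2 .
$$

The next two lemmas allow the weights to depend arbitrarily on the data.

**Lemma 2.** *For an absolute constant $C_0$ and all $\omega$, $x$ and $h>0$,*

$$
\|K_\emptyset(|\omega|)\|\le C_0\Big(\frac{|\omega|_\infty}\alpha+|\omega|_n\Big),\qquad \big|\min\{(X_j^\top x)^2,h^2\alpha\}\big|_n\le C_0(h\|x\|+\|x\|^2). \tag{9}
$$

*For $|S|\le N$, we also have $\|K_S(\varepsilon)\|=o(1)$ and $K_S(a^2)\succeq0.8I$.*

*Proof.* Sort the values $(X_j^\top x)^2$ in decreasing order, and let $k_0$ be the largest $k$ with $\Lambda(k)\le p$. By (6), the first $k_0$ values sum to at most $Cp\|x\|^2$. For $k>k_0$, the $k$th value is at most $C\|x\|^2\log(en/k)$, and $\sum_k\log^2(en/k)\le Cn$. Splitting the sums at $k_0$ and applying Cauchy–Schwarz proves (9).

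For a fixed bounded function $\omega_j$ of $(a_j,\varepsilon_j)$, Bernstein's inequality on a $1/4$-net gives $\|K_\emptyset(\omega)-\mathbb EK_\emptyset(\omega)\|\le C\alpha^{-1/2}$. Deleting $S$ changes this matrix by $O(1/\alpha)$. Taking $\omega_j=\min(a_j^2,h)$ with large fixed $h$ proves the last claim. For the noise, truncate $\varepsilon_j$ at level $h$, bound the remainder by (9), and let $h\to\infty$. ∎

Combining the two bounds in (9) gives a product bound. If $\|x\|\le C$, then for every $x'$,

$$
\big|(X_j^\top x)(X_j^\top x')\mathbf 1\{|X_j^\top x|\le C\sqrt\alpha\}\big|_n\le C'\|x'\|. \tag{10}
$$

Lemma 3 shows that the remaining observations act almost as a scalar on the span of the deleted rows.

**Lemma 3.** *Let $|S|\le N$ and $\bar\omega_j=\lambda_1a_j^2+\lambda_2a_jg_j+\lambda_3g_j^2$, with bounded coefficients. Suppose that, outside $S$, $|\omega|_\infty\le C\alpha$ and $|\omega-\bar\omega|_n=o(1)$. Then $\|K_S(\omega)\|\le C$, and*

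$$
\|X_S\{K_S(\omega)-(\lambda_1+\lambda_3)I\}\|=o(\sqrt p),\qquad \|\{K_S(\omega)-\mathbb EK_\emptyset(\bar\omega)\}v\|=o(1).
$$

*Proof.* The norm bound follows from (9). First let $\omega=\bar\omega$ be one of the three monomials, and put $\Delta_S=K_S(\bar\omega)-\mathbb EK_\emptyset(\bar\omega)$. Independence gives $\mathbb E\|\Delta_\emptyset\|_F^2\le Cp/\alpha$ and $\mathbb E\|\Delta_\emptyset v\|^2\le C/\alpha$. Deleting $S$ subtracts a matrix of rank at most $N$ and bounded norm, which maps $v$ to a vector of norm at most $C\sqrt{\alpha N/p}$. Hence $\|\Delta_S\|_F=o(\sqrt p)$ and $\|\Delta_Sv\|=o(1)$.

Apply (8) to the image of the unit ball under $\Delta_S$, whose width is at most $\|\Delta_S\|_F$. This gives $\|X_S\Delta_S\|=o(\sqrt p)$. The matrix $\mathbb EK_\emptyset(\bar\omega)-(\lambda_1+\lambda_3)I$ is bounded and has range in $\operatorname{span}(\theta,v)$, where $X_S$ has norm at most $C\sqrt{\alpha N}$. By linearity, the lemma holds for $\omega=\bar\omega$.

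Now let $x=v$, or let $x=X_S^\top h/\sqrt p$ with $\|h\|=1$. We claim that $x^\top K_S(|\omega-\bar\omega|)x=o(1)$. For $x=v$, this is Cauchy–Schwarz. In the second case, (7) shows that the $N$ largest values of $(X_j^\top x)^2$ outside $S$ sum to at most $CN\log n$. It also bounds the $k$th value by $C\log(en/k)$ for $k>N$. The quadratic form is thus at most $C\alpha N(\log n)/n+C|\omega-\bar\omega|_n$, which proves the claim. Cauchy–Schwarz and (9) now give $\|K_S(\omega-\bar\omega)x\|=o(1)$. ∎

## C CLIPPED FLOWS WITH SPARSE INPUTS

Choose $R$ with $3\log n\le R^2\alpha$, and fix a sufficiently small absolute constant $\mu$. Take $M,T,\kappa,\mathcal O$ from Lemma 1. Enlarge $T$ so that $\|\bar u_t-\theta\|\le\mu/2$ for $t\ge T$.

Observation $j$ contributes $f_j(X_j^\top u)X_j/n$ to $\nabla F_n(u)$, where $f_j(z)=(z^2-Y_j)z$. Let $[h]_t$ denote $h$ clipped at $\pm M\sqrt\alpha$ for $t<T$ and at $\pm\mu\sqrt\alpha$ for $t\ge T$. We define

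$$
f_{t,j}(a_j+h)=2a_j^2h+3a_j[h]_t^2+[h]_t^3-\varepsilon_j(a_j+h),\qquad G_t^S(u)=\frac1n\sum_{j\notin S}f_{t,j}(X_j^\top u)X_j .
$$

Then $f_{t,j}=f_j$ wherever no clipping occurs. These fields are used only in the proof. The *tube* at time $t$ is the ball $\{u:\|u-\bar u_t\|\le\alpha^{-1/4}\}$.

**Lemma 4.** *Let $|S|\le N$. Then $\|G_t^S(\bar u_t)-\nabla F(\bar u_t)\|\le\alpha^{-1/3}$. For $\|u\|,\|u'\|\le2$, write $G_t^S(u)-G_t^S(u')=H(u-u')$, where $H$ is the symmetric Jacobian averaged over the segment. Then $\|H\|\le C$, and:*

*(a) if $t\ge T$ and both points are within $\mu$ of $\theta$, then $H\succeq I/2$;*

*(b) if both points are in the tube, then $\|X_S(H-b_tI)\|=o(\sqrt p)$ and $\|\{H-\nabla^2F(\bar u_t)\}v\|=o(1)$.*

*Proof.* Put $\varrho_j=|a_j|+|g_j|$. The vector $\nabla F_n(\bar u_t)-\nabla F(\bar u_t)$ is a cubic polynomial in $(s_t,q_t)$. Each coefficient is a centered average with expected squared norm at most $C/\alpha$. Clipping changes $f_j(X_j^\top\bar u_t)$ by at most $C\varrho_j^4/\sqrt\alpha$, and hence changes the gradient by $O(\alpha^{-1/2})$. Deleting $S$ changes it by at most $C\sqrt{\alpha N/p}$. This proves the first claim.

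The Jacobian at $u$ is $K_S(d)-K_S(\varepsilon)$, where $h_j=X_j^\top(u-\theta)$ and

$$
d_j=2a_j^2+(6a_jh_j+3h_j^2)\mathbf 1\{[h_j]_t=h_j\}.
$$

We have $a_j^2-6[h_j]_t^2\le d_j\le5a_j^2+6[h_j]_t^2$. Lemma 2 therefore bounds the norm. Under (a), it gives the lower bound $0.8-18C_0^2\mu^2-o(1)\ge1/2$, where we take $C_0\ge1$.

For (b), put $\bar d_j=3(X_j^\top\bar u_t)^2-a_j^2$ and $\pi_j=X_j^\top(u-\bar u_t)$. Then

$$
|d_j-\bar d_j|\le C\{\varrho_j|\pi_j|+\min(\pi_j^2,\alpha)+\varrho_j^3/\sqrt\alpha\}.
$$

Without clipping, this follows by expansion, since $|\pi_j|\le C\sqrt\alpha$. With clipping, the difference is at most $C\varrho_j^2\le C\alpha$, and either $|\pi_j|$ or $2\varrho_j$ is at least $\mu\sqrt\alpha/2$. By (9) and (10), $|d-\bar d|_n=o(1)$. Lemma 3 applies with $\lambda_1+\lambda_3=b_t$. Averaging over the segment preserves all these bounds. ∎

An input $\xi:[0,\infty)\to\mathbb R^n$ is *admissible for $S$* if it is supported on one set of at most $N$ indices outside $S$ and $\int_t^{t+1}\|\xi\|^2\le\alpha^4N$ for all $t$. With $R_0=\alpha\sqrt{N/p}$, (6) gives

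$$
\int_t^{t+1}\|X^\top\xi/n\|^2\le CR_0^2. \tag{11}
$$

Let $u^{S,\xi}$ solve $\dot u=-G_t^S(u)-X^\top\xi/n$ from $u_0$, and write $u^S=u^{S,0}$.

While two paths remain in the tube, their difference solves an equation $\dot x=-H_tx+\iota$ with $H_t$ as in Lemma 4. Since $\|H_t\|\le C$, and $H_t\succeq I/2$ after time $T$,

$$
\|x_t\|\le Ce^{-t/2}\|x_0\|+C\langle\|\iota\|\rangle_t. \tag{12}
$$

Comparison with $\bar u$ up to the first exit from the tube shows that no exit occurs. Hence

$$
\|u_t^{S,\xi}-\bar u_t\|\le C\alpha^{-1/3},\qquad \|u_t^{S,\xi}-u_t^S\|\le CR_0. \tag{13}
$$

After time $T$, the flow $u^S$ is autonomous and contracts at rate $1/2$. Thus $\|u_t^S-\theta^S\|\le Ce^{-t/2}$, where $\theta^S$ is the unique zero of $G_T^S$ within $\mu$ of $\theta$.

The next lemma is uniform over the input, so it applies to an input that depends on the deleted rows.

**Lemma 5.** *For $1\le|S|\le N$, every admissible $\xi$ and every $t\ge0$,*

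$$
\big\|X_S\{b_t(u_t^{S,\xi}-\bar u_t)-G_t^S(u_t^{S,\xi})+\nabla F(\bar u_t)\}\big\|\le o\big(\sqrt{\alpha|S|}\big)+\alpha^CN/\sqrt p .
$$

*Proof.* We apply (8) to sets determined by the observations outside $S$. For $\xi=0$, the vector in braces has norm at most $C\alpha^{-1/3}$. It is Lipschitz in $t$ on $[0,T)$ and on $[T,\infty)$, and it converges exponentially. Its range therefore has a $1/n$-net with at most $n^C$ points, and its width is at most $C\alpha^{-1/3}\sqrt{\log n}$. This gives the first term.

It remains to treat the sets $\{u_t^{S,\xi}-u_t^S\}$ and $\{G_t^S(u_t^{S,\xi})-G_t^S(u_t^S)\}$, indexed by $(t,\xi)$. Both have radius at most $CR_0$. We show that their widths are at most $\alpha^CR_0\sqrt N$.

Fix $\delta\in[1/n,1]$ and put $L_0=8\log n$. If $t\ge T+L_0$, use the window $[t-L_0,t]$. Otherwise, round $t$ down to a grid of mesh at most $n^{-4}$ that contains $0$ and $T$, and use the window from zero to that grid point. By (11), this rounding moves both paths by at most $C\delta R_0$. We label $(t,\xi)$ by three items:

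1. the support of $\xi$;
2. the rounded time, or a mark indicating that $t\ge T+L_0$;
3. the integrals of $X^\top\xi/n$ from the beginning of the window to points spaced $\delta^2$ apart, each rounded to precision $\delta R_0$.

There are at most $CL_0/\delta^2$ integrals. Each lies in a ball of radius $CL_0R_0$ in a space of dimension at most $N$ determined by the support. The logarithm of the number of labels is thus at most $\alpha^CN/\delta^2$.

Take two pairs with the same label and align their windows. In the late case the field is autonomous, so both paths use the same field. Let $x$ be the difference of the driven paths, and let $\Gamma$ be the difference of their integrated inputs. The labels and (11) give $\sup\|\Gamma\|\le C\delta R_0$. Moreover,

$$
\frac d{dt}(x+\Gamma)=-H_t(x+\Gamma)+H_t\Gamma .
$$

By (12), $\|x\|\le Cn^{-4}+C\delta R_0\le C\delta R_0$ at the end of the window. The undriven paths satisfy the same bound, and the field is $C$-Lipschitz. The labels therefore cover both sets at radius $C\delta R_0$. Dudley's entropy bound (Vershynin, 2018, Theorem 8.1.3), stopped at radius $CR_0/n$, bounds their widths by

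$$
C\sqrt p\,R_0/n+\alpha^CR_0\sqrt N\int_{1/n}^1\frac{d\delta}\delta\le\alpha^{C'}R_0\sqrt N .
$$

Inequality (8) now gives the second term. ∎

## D PROOF OF THE CONVERGENCE THRESHOLD

### D.1 Tracking the measurements

For the true flow (1), define

$$
A_i=\frac{a_i}{\sqrt\alpha},\qquad \zeta_i(t)=\frac{X_i^\top u_t}{\sqrt\alpha},\qquad k_i=\zeta_i(\zeta_i^2-A_i^2),\qquad r_i=\dot\zeta_i-\Psi_t(A_i,\zeta_i).
$$

Let $\tau_i$ be the first time at which $\langle r_i^2\rangle_t=\kappa^2$. Lemma 1 describes measurement $i$ up to this time.

Let $E_0$ contain the indices for which $(A_i,\zeta_i(0))$ is not safe. This pair has density

$$
\frac{\alpha}{2\pi\sin\varphi_n}\exp\{-\alpha Q_{\varphi_n}/\sin^2\varphi_n\},\qquad\text{where}\quad \frac{\alpha}{\sin^2\varphi_n}=\frac{\rho+o(1)}J\log p.
$$

It is unsafe with probability at most $p^{-\rho(1-\gamma)+o(1)}$, and it lies in $\mathcal O$ with probability at least $p^{-\rho(1+\gamma)-o(1)}$. Markov's inequality gives $|E_0|\le N/2$, and $E_0=\emptyset$ if $\rho>1$. Chebyshev's inequality gives

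$$
\#\{i:(A_i,\zeta_i(0))\in\mathcal O\}\ge2p^{1-\rho-\gamma}\qquad\text{if }\rho<1. \tag{14}
$$

Put $L=p^{\rho-7\gamma}$ if $\rho\le1/2$, and $L=\infty$ otherwise. Let $B$ contain the indices with finite $\tau_i\le L$. Lemma 6 shows that $B$ is much smaller than the set in (14).

**Lemma 6.** *On $[0,L]$, we have $u=u^{\emptyset,\xi}$ for an admissible input supported on $E_0\cup B$. If $\rho>1/2$, then $B=\emptyset$. Otherwise,*

$$
\sup_{t\le L}\sum_{i\in B}\{1+\zeta_i(t)^4\}\le p^{1-\rho-3\gamma+o(1)}. \tag{15}
$$

*Proof.* Fix a finite $L'\le L$. Let $\tau$ be the minimum of $L'$, the exit time of $u$ from the tube, and the $\lceil N/2\rceil$th smallest $\tau_i$. The set $E=E_0\cup\{i:\tau_i<\tau\}$ has at most $N$ elements. Define $\xi_i(t)=(f_i-f_{t,i})(X_i^\top u_t)$ for $t\le\tau$, and set it to zero afterward. By Lemma 1, $\xi$ is supported on $E$.

*Step 1: Residuals on a deleted set.* Let $1\le|S|\le N$, and suppose that the restriction $\xi'$ of $\xi$ to $S^c$ is admissible. Put $\tilde u=u^{S,\xi'}$ and $x=u-\tilde u$. On $[0,\tau]$,

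$$
\dot x=-H_tx-X_S^\top f_S/n,\qquad x_0=0,
$$

where $f_S$ has entries $f_i(X_i^\top u_t)=\alpha^{3/2}(k_i-\varepsilon_i\zeta_i/\alpha)$. Since $|\zeta_i|\le C+|k_i|$, (12) gives

$$
\|\alpha^{-3/2}f_S-k_S\|\le o(1)(\sqrt{|S|}+\|k_S\|),\qquad \|x_t\|\le C\sqrt{\alpha/p}\,\big\langle\sqrt{|S|}+\|k_S\|\big\rangle_t .
$$

The population flow satisfies $\frac d{dt}\bar u+b_t\bar u=2s_t\theta$. Hence

$$
\begin{aligned}
r_S={}&\frac{X_S\{b_t(\tilde u-\bar u)-G_t^S(\tilde u)+\nabla F(\bar u)\}}{\sqrt\alpha}-\frac{X_SX^\top\xi'}{n\sqrt\alpha}\\
&+\frac{X_S(b_tI-H_t)x}{\sqrt\alpha}+\Big(k_S-\frac{X_SX_S^\top}p\,\frac{f_S}{\alpha^{3/2}}\Big).
\end{aligned}
$$

Bound these four terms by Lemma 5, (7), Lemma 4(b) and (6), respectively. We obtain

$$
\sup_{t\le\tau}\langle\|r_S\|^2\rangle_t\le o(1)\Big\{|S|+\sup_{t\le\tau}\langle\|k_S\|^2\rangle_t\Big\}+\alpha^CN^2/p. \tag{16}
$$

*Step 2: An energy bound.* Put $U_i=(\zeta_i^2-A_i^2)^2/4$. The product $k_i\zeta_i$ is nonnegative unless $|\zeta_i|\le|A_i|\le R$. Therefore

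$$
\dot U_i=-k_i^2+k_i(-b_t\zeta_i+2s_tA_i+r_i)\le-k_i^2/2+r_i^2+C .
$$

Also $U_i\le k_i^2/4+C$, so integration gives $U_i(t)+\langle k_i^2\rangle_t/4\le C+\langle r_i^2\rangle_t$. Combining this with (16) yields, for $t\le\tau$,

$$
\langle\|r_S\|^2\rangle_t\le o(|S|)+\alpha^CN^2/p,\qquad \sum_{i\in S}U_i(t)+\langle\|k_S\|^2\rangle_t\le C|S|+\alpha^CN^2/p. \tag{17}
$$

*Step 3: Admissibility.* If $E$ is empty, then $\xi=0$. Otherwise, take $S=E$, for which $\xi'=0$. Then (17) gives $\langle\|k_E\|^2\rangle_t\le CN$. Because $|\xi_i|\le C\alpha^{3/2}(1+|k_i|)$, the input $\xi$ is admissible. Thus (17) holds for every $S$ with $|S|\le N$. Moreover, $u=u^{\emptyset,\xi}$ on $[0,\tau]$, so (13) excludes an exit from the tube at $\tau$.

*Step 4: Counting.* Suppose that $|S|\le N$ and $\tau_i\in[j,j+1]\cap[0,\tau]$ for all $i\in S$. At time $\min(j+1,\tau)$, we have $\langle\|r_S\|^2\rangle\ge e^{-1/2}\kappa^2|S|$. By (17), $|S|\le m:=\alpha^CN^2/p<N$. Each unit interval thus contains at most $m$ of the times $\tau_i\le\tau$.

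If $\rho>1/2$, then $m<1$. Otherwise, $(L+1)m\le p^{1-\rho-3\gamma+o(1)}=o(N)$. In both cases $\tau=L'$. The constants do not depend on $L'$, so the conclusions extend to $[0,L]$. Finally, (17) with $S=B$ proves (15). ∎

### D.2 Proof of Theorem 1

*Proof.* We first identify $\widehat\theta$. Sections B, C and D.1 also apply to the start $\theta$, with $s_t=1$, $b_t=2$, $E_0=\emptyset$ and $N=\lceil p^{1/4}\rceil$. In that case $\zeta_i(0)=A_i$, and the barriers in Lemma 1(a) hold from time zero. Since $m<1$, clipping never occurs. Hence $\widehat\theta=\theta^\emptyset$ and $\max_j|X_j^\top(\widehat\theta-\theta)|\le\mu\sqrt\alpha$. This holds for every sufficiently small $\mu$, so

$$
\max_j|\widehat z_j-a_j|=o(\sqrt\alpha),\qquad\text{where }\widehat z_j=X_j^\top\widehat\theta. \tag{18}
$$

Lemma 4(a) gives $\|\widehat\theta-\theta\|\le2\|\nabla F_n(\theta)\|$, and $\mathbb E\|\nabla F_n(\theta)\|^2=\nu^2(p+2)/n$.

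Return to the source start. If $\rho>1$, then $E_0=B=\emptyset$. Thus $u=u^\emptyset$, which proves (a).

Let $\rho\le1$, $t_0=4\log p$ and $W_t=u_t-\widehat\theta$. Lemma 6 and (13) give $\|W_t\|\le CR_0+Ce^{-t/2}$. If $\rho<1$, then (14) and (15) leave $\lceil p^{1-\rho-\gamma}\rceil\le N$ indices outside $B$ with initial pairs in $\mathcal O$. By Lemma 1(c) and (18), each satisfies $X_i^\top W_t\le-\sqrt\alpha$ for $T\le t\le L$. Applying (6) to these rows gives

$$
p^{-\rho-\gamma}\le\|W_t\|^2\le p^{-\rho+3\gamma},\qquad t_0\le t\le L. \tag{19}
$$

This proves (b). The upper bound in (19) also holds when $\rho=1$. ∎

## E PROOFS FOR BIAS AND COVERAGE

### E.1 Linear response at the target-only solution

Let $\widehat H=\nabla^2F_n(\widehat\theta)$ and $y_\sigma=e^{-\sigma\widehat H}y$. By (18) and Lemma 4 with $t\to\infty$, we have $\widehat H\succeq I/2$ and $\|(\widehat H-2I)v\|=o(1)$. Consequently,

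$$
\|y_\sigma-e^{-2\sigma}v\|=o(1)e^{-\sigma/4}\qquad\text{if }\|y-v\|\to0. \tag{20}
$$

Lemma 7 describes the projection of $y_\sigma$ on every measurement.

**Lemma 7.** *For all $j$ and $\sigma\ge0$, we have $|X_j^\top y_\sigma|\le C\sqrt\alpha\,e^{-\sigma/4}$. If $\|y-v\|\to0$, then*

$$
X_j^\top y_\sigma=g_je^{-(2+2A_j^2)\sigma}+o(\sqrt\alpha)e^{-\sigma/4}.
$$

*Proof.* Let $\mathfrak m=\max\{\sqrt\alpha,\ \sup_{j,\sigma}e^{\sigma/4}|X_j^\top y_\sigma|\}$, which is finite. Write $\theta^j=\theta^{\{j\}}$. By (18), $|f_j(\widehat z_j)|=o(\alpha^{3/2})$, so Lemma 4(a) gives $\|\widehat\theta-\theta^j\|=o(\sqrt{\alpha/p})$. In particular, no clipping occurs at $\theta^j$.

Let $H_j$ be the Jacobian of $G_T^{\{j\}}$ at $\theta^j$. It is determined by the other observations. Lemma 4 gives

$$
I/2\preceq H_j\preceq CI,\qquad \|(H_j-2I)X_j\|=o(\sqrt p),\qquad \|(H_j-2I)v\|=o(1).
$$

We decompose

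$$
\widehat Hy_\sigma=H_jy_\sigma+\frac{3\widehat z_j^2-Y_j}n(X_j^\top y_\sigma)X_j+\iota_\sigma,\qquad \iota_\sigma=3K_{\{j\}}(\omega)(\widehat\theta-\theta^j),
$$

where $\omega_i=X_i^\top(\widehat\theta+\theta^j)\,X_i^\top y_\sigma$. Here $|\omega|_\infty\le C\sqrt\alpha\,\mathfrak me^{-\sigma/4}$, and $|\omega|_n\le Ce^{-\sigma/2}$ by (10). Thus (9) gives $\|\iota_\sigma\|=o(\mathfrak m/\sqrt p)e^{-\sigma/4}$. Variation of constants then gives

$$
\|y_\sigma-e^{-\sigma H_j}y\|\le C\mathfrak me^{-\sigma/4}/\sqrt p .
$$

The curve $\sigma\mapsto e^{\sigma/4}e^{-\sigma H_j}(H_j-2I)y$ has bounded length and radius $\|(H_j-2I)y\|$. Applying (8) to it bounds its projection on $X_j$ by $C\sqrt\alpha\{\|(H_j-2I)y\|+o(1)\}$. Finally, $(3\widehat z_j^2-Y_j)\|X_j\|^2/n=2A_j^2+o(1)$. Together these bounds give

$$
\Big|\frac d{d\sigma}X_j^\top y_\sigma+(2+2A_j^2)X_j^\top y_\sigma\Big|\le e^{-\sigma/4}\big\{o(\mathfrak m)+C\sqrt\alpha\,\|(H_j-2I)y\|\big\}.
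$$

Because $y$ is deterministic, $\max_j|X_j^\top y|\le C\sqrt\alpha$. Integration yields $\mathfrak m\le C\sqrt\alpha+o(\mathfrak m)$, which proves the first claim. If $\|y-v\|\to0$, the right side above is $o(\sqrt\alpha)e^{-\sigma/4}$, and $\max_j|X_j^\top y-g_j|=o(\sqrt\alpha)$. Integrating again proves the second claim. ∎

### E.2 Proof of Theorem 2

*Proof.* Write $w_j=X_j^\top W_t$. Since $f_j$ is cubic and $\nabla F_n(\widehat\theta)=0$, we have the exact equation

$$
\dot W=-\widehat HW-\frac1n\sum_jw_j^2(3\widehat z_j+w_j)X_j .
$$

For $12\log p\le t\le L$, variation of constants from $t_0$ gives

$$
y^\top W_t=O(p^{-2})+\int_0^{t-t_0}Z(t-\sigma,\sigma)\,d\sigma,\qquad Z(t,\sigma)=-\frac1n\sum_jw_j^2(3\widehat z_j+w_j)X_j^\top y_\sigma. \tag{21}
$$

By (15) and Lemma 7, the indices in $B$ contribute at most $p^{-\rho-2\gamma}e^{-\sigma/4}$ to $|Z|$. Outside $B$, we have $|w_j|\le C\sqrt\alpha$, so the remaining contribution is at most $C\alpha\|W_t\|^2e^{-\sigma/4}$. Part (a) follows from (19).

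For (b), put $E=E_0\cup B$, which has at most $N$ elements. Let $P$ project onto the row space of $X_E$, and let $W^\perp=(I-P)W$.

*Step 1: The displacement lies almost in this row space.* For $t_0\le t\le L$, both $u_t$ and $\widehat\theta$ are in the tube, and no index outside $E$ is clipped at either point. Hence $(I-P)\dot W=-(I-P)H_tW$, with $H_t$ as in Lemma 4 for $S=E$. That lemma and (6) give $H_t\succeq I/2$ and $\|(H_t-b_tI)P\|=o(1)$. Therefore

$$
\frac d{dt}\|W^\perp\|^2\le-\tfrac12\|W^\perp\|^2+o(1)\|W\|^2. \tag{22}
$$

*Step 2: The indices outside $E$ cancel.* Their contribution to $Z$ is $-e^{-\sigma/4}W^\top K_E(\omega)W$, where $\omega_j=e^{\sigma/4}(3\widehat z_j+w_j)X_j^\top y_\sigma$. These weights are bounded by $C\alpha$. With $\bar\omega_j=3e^{-7\sigma/4}a_jg_j$,

$$
\omega_j-\bar\omega_j=e^{\sigma/4}(X_j^\top y_\sigma)\,X_j^\top\{3(\widehat\theta-\theta)+W\}+3e^{\sigma/4}a_j\,X_j^\top(y_\sigma-e^{-2\sigma}v).
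$$

Lemma 7, (10) and (20) show that $|\omega-\bar\omega|_n=o(1)$. Lemma 3 applies with $\lambda_1=\lambda_3=0$ and gives $\|K_E(\omega)P\|=o(1)$. The contribution is thus bounded in absolute value by

$$
e^{-\sigma/4}\{o(1)\|W\|^2+C\|W^\perp\|^2\}.
$$

*Step 3: The indices in $E_0\setminus B$ have a common sign.* An unsafe pair has $|A_j|>2$ and $A_j\zeta_j(0)<c_\varphi A_j^2/2$. Hence, for large $p$,

$$
\frac{a_jg_j}\alpha=\frac{A_j\{\zeta_j(0)-A_j\cos\varphi_n\}}{\sin\varphi_n}\le-c_\varphi .
$$

Lemma 1(b) and (18) give $(3\widehat z_j+w_j)/a_j\ge1/2-o(1)$. By Lemma 7, these indices contribute at least

$$
\{ce^{-C\sigma}-o(1)e^{-\sigma/4}\}\,\frac1p\sum_{j\in E_0\setminus B}w_j^2 .
$$

By (6) and (15), the last average equals $\{1+o(1)\}\|PW\|^2+O(p^{-\rho-2\gamma})$.

We substitute Steps 2 and 3 into (21) and use (22) to remove $W^\perp$. This gives

$$
y^\top W_t\ge c\int_{t-1}^t\|W_\sigma\|^2d\sigma-o(1)\int_{t_0}^te^{-(t-\sigma)/4}\|W_\sigma\|^2d\sigma-Cp^{-\rho-2\gamma}. \tag{23}
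$$

*Step 4: The first term dominates at most times.* The function $\mathcal E(t)=F_n(u_t)-F_n(\widehat\theta)$ is nonincreasing, and

$$
\mathcal E(t)=\frac1{4n}\sum_jw_j^2(2\widehat z_j+w_j)^2+\frac1{2n}\sum_j(\widehat z_j^2-Y_j)w_j^2 .
$$

The second sum is $o(\|W\|^2)$ by Lemma 2, (10) and (18). The first is at most $C\|W\|^2+p^{-\rho-2\gamma}$ by (9) and (15). For a lower bound, put $h_j=2(\widehat z_j-a_j)+w_j$. Outside $E$, we have $|h_j|\le2\mu\sqrt\alpha$ and $(2\widehat z_j+w_j)^2\ge2a_j^2-h_j^2$. Since $\mu$ is small, Lemma 2 bounds the first sum below by $c\|W\|^2$. With (19), we conclude that $\mathcal E(t)\asymp\|W_t\|^2$ on $[t_0,L]$.

By (19), the total decrease of $\log\mathcal E$ on this range is at most $5\gamma\log p$. Apply the one-sided maximal inequality (Riesz's rising sun lemma) to $-\frac d{dt}\log\mathcal E$. Outside a set of times $t$ of measure at most $40\gamma\log p$, it gives

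$$
\mathcal E(t)\le\mathcal E(\sigma)\le e^{(t-\sigma)/8}\mathcal E(t)\qquad\text{for all }\sigma\in[t_0,t].
$$

At these times, (23) and (19) give $y^\top W_t\ge c\|W_t\|^2\ge cp^{-\rho-\gamma}$. Since $40\gamma<\eta$, part (b) follows. ∎

### E.3 Proof of Corollary 1

*Proof.* Put $V=-\nabla F_n(\theta)=n^{-1}\sum_j\varepsilon_ja_jX_j$. Conditionally on $(a_j,\varepsilon_j)_j$, its component orthogonal to $\theta$ is isotropic Gaussian with coordinate variance $n^{-2}\sum_j\varepsilon_j^2a_j^2$. Also $\theta^\top V=O_{\mathbb P}(n^{-1/2})$. Thus $\alpha\|V\|^2\to\nu^2$ in probability.

We have $H(\widehat\theta-\theta)=V$, where $H=K_\emptyset(d)-K_\emptyset(\varepsilon)\succeq I/2$. The proof of Lemma 4 gives $|d|_\infty\le C\alpha$ and $|d-2a^2|_n=o(1)$. With $\Delta=K_\emptyset(a^2)-\mathbb EK_\emptyset(a^2)$,

$$
(H-2I)V=K_\emptyset(d-2a^2)V+2\Delta V+4\theta\theta^\top V-K_\emptyset(\varepsilon)V .
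$$

Each term is $o_{\mathbb P}(\alpha^{-1/2})$. For the first, separating observation $j$ from $V$ gives $\mathbb E(X_j^\top V)^4\le C\alpha^{-2}$, so the Cauchy–Schwarz argument of Lemma 3 applies. For the second,

$$
\mathbb E(\|\Delta V\|^2\mid X)=\frac{\nu^2}n\operatorname{tr}\{\Delta^2K_\emptyset(a^2)\}\le\frac Cn\|\Delta\|_F^2=o(1/\alpha).
$$

The third is $O_{\mathbb P}(n^{-1/2})$, and Lemma 2 controls the fourth.

It follows that $\widehat\theta-\theta=V/2+o_{\mathbb P}(\alpha^{-1/2})$. The component of $\widehat\theta$ orthogonal to $\theta$ therefore has norm $\{\nu/2+o_{\mathbb P}(1)\}\alpha^{-1/2}$. Its direction is uniform, because the distribution of $\widehat\theta$ is invariant under rotations that fix $\theta$. Hence

$$
\sqrt n\,y^\top(\widehat\theta-\theta)\Rightarrow\mathsf N(0,\nu^2/4),
$$

which proves nominal coverage of $\mathcal C(\widehat\theta)$.

If $\rho>1$, use Theorem 1(a). If $1/2<\rho\le1$, use Theorem 2(a) with $\eta<\rho-1/2$. In both cases $\sqrt n\,y^\top(u_{t_n}-\widehat\theta)\to0$ in probability, so the coverage of $\mathcal C(u_{t_n})$ tends to $1-\beta$.

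If $\rho<1/2$ and $\|y-v\|\to0$, choose $\eta<\min(\rho,1/2-\rho)$. The time $t_n$ belongs to $\mathcal I_\eta$ for large $p$, and it falls in the exceptional set of Theorem 2(b) with probability at most $\eta/\log p+o(1)$. Outside that event,

$$
\sqrt n\,y^\top(u_{t_n}-\theta)\ge\sqrt n\,p^{-\rho-\eta}+O_{\mathbb P}(1)\longrightarrow\infty,
$$

so the coverage tends to zero. ∎
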